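# Wasserstein Natural Gradient in Polynomial Time: A Threshold at Codimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein natural gradient is defined even for generative models without a density, but evaluating it amounts to solving elliptic equations in the dimension of the data. We determine when this can be done at polynomial cost. Consider any smooth generator from $\mathbb R^p$ to $\mathbb R^d$, perturbed by a random linear map of inverse polynomial size. If $d\ge p+2$, we compute its Wasserstein information matrix and damped natural gradient with polynomially many evaluations of the generator, a number that does not depend on the number of parameters. For bi-Lipschitz generators the same holds whenever $d\ge p$, without perturbation. The threshold is sharp: if $d\le p+1$, every algorithm needs $\Omega(2^{d/2})$ evaluations, even after perturbation. Estimators based on independent samples, including the kernelized Wasserstein natural gradient with any kernel, need exponentially many samples already in the bi-Lipschitz case.

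## 1 Introduction

Natural gradient descent (Amari, 1998) preconditions the gradient of a loss by a metric on probability distributions, which makes the optimization insensitive to how the model is parametrized. The Wasserstein metric (Li and Montúfar, 2018; Chen and Li, 2018) suits implicit generative models because it needs no density. Its drawback is computational. The metric tensor is obtained by projecting the velocity of the generated samples onto gradient fields, and this projection is a weighted Poisson equation on the sample space.

Two strategies have been used in high dimension. The first solves the equation within a chosen function class. Arbel et al. (2020) use a reproducing kernel Hilbert space, and prove rates for their kernelized Wasserstein natural gradient (KWNG) when the unknown solutions are well approximated in that space. Liu et al. (2022) use an auxiliary network and a minimax problem. The second strategy drops the projection because of its cost (Lin et al., 2021; Jin et al., 2024). This changes the metric unless the velocities are already gradients; see also Caucheteux et al. (2026). To our knowledge, it has remained open whether the true metric of a general smooth generator can be computed without a curse of dimensionality.

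In this paper we answer that question in the smoothed-analysis model of Spielman and Teng (2004). The answer depends on the difference between the output dimension $d$ and the latent dimension $p$. The problem is polynomial when $d-p\ge2$ and exponential in $d$ when $d-p\le1$. The tractable side includes the usual setting of a low-dimensional latent space. We assume nothing there about injectivity, conditioning, or the solutions of the Poisson equation.

The estimator sums correlations along a chain that alternately adds noise and denoises. Its ingredients have precedents. Expressing an inverse Dirichlet form as a sum of correlations is the Green–Kubo principle (Kipnis and Varadhan, 1986). The chain is the proximal sampler of Lee et al. (2021), whose contraction under a Poincaré inequality is due to Chen et al. (2022). A similar resolvent appears in the Hessian of the Sinkhorn divergence (Lavenant et al., 2024). Random linear perturbations are a standard genericity device (Sauer et al., 1991), and energies on low-dimensional structures with junctions were studied by Bouchitté et al. (1997). The main new step is a capacity bound for the singularities of a perturbed generator, with constants polynomial in the dimension.

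Section 2 recalls the metric and fixes the model of computation. Section 3 constructs the estimator and states its guarantee. Section 4 gives the lower bounds. All proofs are in the appendix.

## 2 Natural Gradient for Implicit Models

### 2.1 General Formulation

An implicit model is the law $\rho_\theta$ of $X=h_\theta(Z)\in\mathbb R^d$, where $Z\sim\nu$ lies in $\mathbb R^p$ and $\theta\in\mathbb R^q$. We fix $\theta$ and write
$$h=h_\theta,\qquad J(z)=\nabla_zh_\theta(z)\in\mathbb R^{d\times p},\qquad B(z)=\nabla_\theta h_\theta(z)\in\mathbb R^{d\times q}.$$
A direction $u\in\mathbb R^q$ gives the velocity $V=B(Z)u$. We use the dual form of the metric (Arbel et al., 2020).

**Definition 1** (Wasserstein information matrix). $G_W$ is the symmetric matrix given by
$$u^\top G_Wu=\sup_{f\in C_c^\infty(\mathbb R^d)}2\,\mathbb E[V\cdot\nabla f(X)]-\mathbb E|\nabla f(X)|^2 .$$
Equivalently,
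$$u^\top G_Wu=\mathbb E|V|^2-R,\qquad R:=\inf_{f\in C_c^\infty(\mathbb R^d)}\mathbb E|V-\nabla f(X)|^2. \tag{1}$$

Given a Euclidean gradient $\nabla\mathcal L$ and a damping $\lambda\ge0$, the Wasserstein natural gradient is $\nabla^W_\lambda\mathcal L=(G_W+\lambda I)^{-1}\nabla\mathcal L$.

### 2.2 Model of Computation

A *query* at $z$ returns $h(z)$, $J(z)$ and $B(z)$. Algorithms use exact real arithmetic, elementary functions, and Gaussian and uniform random numbers. Matrix norms are operator norms. We assume the following for a known $L\ge1$ and all $z,z'$.

- **(A)** $\nu=N(0,I_p)$.
- **(B)** $\|J(z)\|\le L$ and $\|J(z)-J(z')\|\le L|z-z'|$.
- **(C)** $\|B(z)\|\le L(1+|z|)$ and $\|B(z)-B(z')\|\le L(1+|z|+|z'|)|z-z'|$.

Feed-forward networks satisfy (B) and (C) when the activation has bounded first and second derivatives.

For $\Xi\in\mathbb R^{d\times p}$, the *perturbed model* has generator $h_\theta(z)+\Xi z$ and the same $B$. If the network has a linear skip connection from input to output, this is the original model at a nearby parameter.

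## 3 Wasserstein Natural Gradient by Denoising

### 3.1 General Formulation and Duality

Fix a noise level $\sigma>0$. Let $Y=h(Z)+\sigma\xi$, with $\xi$ an independent standard Gaussian. Starting from $Z_0\sim\nu$, consider the stationary chain
$$Y_k=h(Z_k)+\sigma\xi_k,\qquad Z_{k+1}\sim\mathrm{Law}(Z\mid Y=Y_k).$$
Put $\xi_k'=(Y_k-h(Z_{k+1}))/\sigma$ and
$$\zeta=B(Z_0)^\top\xi_0,\qquad S=\sum_{k=0}^{T-1}B(Z_{k+1})^\top\xi_k',\qquad G_{\sigma,T}=\mathbb E[\zeta S^\top]. \tag{2}$$

**Proposition 1.** *Consider any implicit model with $\mathbb E\|B(Z)\|^2<\infty$.*

*(a) The matrices $G_{\sigma,T}$ are symmetric and positive semidefinite. As $T\to\infty$ they increase to a matrix $G_\sigma$, and*
$$u^\top G_\sigma u=\mathbb E|V|^2-R_\sigma,\qquad R_\sigma:=\inf_{f:\ \mathbb Ef(Y)^2<\infty}\mathbb E\,\mathrm{Var}\big(V\cdot\xi-f(Y)\mid Z\big). \tag{3}$$

*(b) $G_\sigma\preceq G_W$, and $G_\sigma\to G_W$ as $\sigma\to0$.*

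*(c) If (A) holds and $h$ is $L$-Lipschitz, then $G_\sigma-G_{\sigma,T}\preceq(1+\sigma^2/L^2)^{-T}G_\sigma$.*

The matrix $G_\sigma$ is itself a kernelized metric. Set $\varphi(x)=\sigma\,\mathbb Ef(x+\sigma\xi)$. A Hermite expansion turns the objective defining $u^\top G_\sigma u$ into
$$2\,\mathbb E[V\cdot\nabla\varphi(X)]-\mathbb E|\nabla\varphi(X)|^2-\sum_{j\ge2}\frac{\sigma^{2j-2}}{j!}\,\mathbb E|\nabla^j\varphi(X)|^2 .$$
The last sum has the form of a Gaussian-kernel norm, integrated against $\rho_\theta$. The chain evaluates the supremum without ever representing $\varphi$.

### 3.2 Local Denoising

Exact denoising would require finding all approximate preimages of a point under $h$. We avoid this by running the chain on the *lifted model*
$$\tilde h(z)=(h(z),tz)\in\mathbb R^{d+p},\qquad \tilde B(z)u=(B(z)u,0),$$
for a small $t>0$. Quantities attached to this model carry a tilde.

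When $\sigma\ll t$, the posterior is nearly Gaussian and lies near the current latent point. We sample it by rejection, using a linearized proposal in the spirit of Bardsley et al. (2014). Let $\varrho=\sigma^{-1/4}$. Given $Z_k=z$ and $\xi_k=\xi$, repeat the following until acceptance.

1. Draw $\eta\sim N(0,I_{d+p})$, and let $w$ minimize $|\tilde J(z)w-(\xi-\eta)|$.
2. If $|w|\le2\varrho/t$, accept $Z_{k+1}=z+\sigma w$ with probability $\min(1,e^{\Phi(w)-1})$, where
$$2\Phi(w)=|z|^2-|z+\sigma w|^2+|\tilde J(z)w-\xi|^2-\sigma^{-2}|\tilde h(z+\sigma w)-Y_k|^2 .$$

The algorithm stops and returns $0$ if $|z|>\varrho$, if $|\xi|>\varrho$, or after $\lceil1/\sigma\rceil$ consecutive rejections. Otherwise it computes $(\zeta,S)$ as in (2) on $N$ independent chains and returns
$$\widehat G=\frac1{2N}\sum_{n=1}^N\big(\zeta_nS_n^\top+S_n\zeta_n^\top\big). \tag{4}$$

### 3.3 Practical Considerations

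**Inversion.** The matrix $\widehat G$ is stored through its $2N$ factors. Solving a linear system with matrix $\widehat G+\lambda I$ then costs $O(qN^2+N^3)$ operations.

**Change of parametrization.** The chain does not involve $B$. Replacing $B$ by $BA$ therefore replaces $\widehat G$ by $A^\top\widehat GA$ on every run, which is the transformation law of $G_W$.

**Computational cost.** Each proposal needs one query and one least-squares solve. Each step of a chain needs one product $B^\top v$. The exponents in our analysis are large and have not been optimized, so the guarantee below is a complexity statement and should not be read as a tuning rule.

### 3.4 Theory

Fix $\delta\in(0,1]$ and $\varepsilon\in(0,1/2]$, and set $\Lambda=dL/(\delta\varepsilon)$. We treat two cases.

- **(I) Bi-Lipschitz case.** $|h(z)-h(z')|\ge\delta|z-z'|$ for all $z,z'$.
- **(II) Smoothed case.** $d\ge p+2$, and the model is perturbed by a matrix $\Xi$ with independent $N(0,\delta^2)$ entries. Both $G_W$ and $\widehat G$ refer to the perturbed model.

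**Theorem 2.** *There are universal constants $C,C_1,C_2$ with the following property. Assume (A)–(C) and either (I) or (II). Choose*
$$r=\Lambda^{-C_1},\qquad t=r^2,\qquad\sigma=r^{C_2},\qquad T=\lceil\sigma^{-3}\rceil,\qquad N=\lceil\sigma^{-8}\rceil .$$
*Then the estimator (4) uses at most $\Lambda^C$ queries and $q\Lambda^C$ operations, and*
$$\mathbb P\big(\|\widehat G-G_W\|\le\varepsilon\big)\ge1-\varepsilon .$$
*In case (II) the probability includes the draw of $\Xi$.*

**Corollary 3.** *On the event of Theorem 2, if $\mu:=\lambda+\lambda_{\min}(G_W)\ge2\varepsilon$, then*
$$\big|(\widehat G+\lambda I)^{-1}\nabla\mathcal L-\nabla_\lambda^W\mathcal L\big|\le\frac{2\varepsilon}\mu\,\big|\nabla_\lambda^W\mathcal L\big| .$$

The difficulty lies in showing that the lift barely changes the metric. In case (II) the generator may still have self-intersections and points where $J$ loses rank, and the lift removes both. The self-intersections have codimension $d-p\ge2$ in latent space, and we show that no transport of finite energy can use them. Near the loss of rank, a qualitative statement is not enough, since $t$ must be inverse polynomial. We show that the region where $J$ has a singular value below $r$ has capacity at most $\Lambda^Cr^{1/4}$.

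## 4 Lower Bounds

### 4.1 Sharpness of the Threshold

In codimension one, two sheets of the model can cross along a set through which mass can flow. Such crossings survive perturbation, change the metric, and can be hard to find.

**Theorem 4.** *There is a universal $C$ such that the following holds whenever $3\le d\le p+1$. There is a distribution over models with $q=1$, satisfying (A)–(C) with $L\le d^C$, such that for every $\Xi$ with $\|\Xi\|\le d^{-C}$, any randomized adaptive algorithm making at most $2^{d/2}/4$ queries estimates $G_W$ of the perturbed model within $10^{-5}$ with probability at most $9/16$.*

Theorem 4 also shows that the perturbation in (II) cannot be omitted. Take $\Xi=0$ and $d=p+1$, and pad the output with zeros. This preserves $G_W$ and gives hard instances in every larger codimension. In particular, the perturbed metric in (II) need not be close to the unperturbed one.

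### 4.2 Independent Samples

KWNG sees the generator only at independent draws from $\nu$. The next result shows that no estimator of that kind satisfies Theorem 2.

**Proposition 5.** *Let $3\le p\le d$. There is a distribution over models with $q=1$, satisfying (A)–(C) and (I) with $L\le p^C$ and $\delta=1$, for which the following holds. Any estimator that observes at most $2^{p/2}/4$ independent points $Z_i\sim\nu$, together with $h$, $B$ and all their derivatives at those points, estimates $G_W$ within $1/10$ with probability at most $9/16$.*

In both constructions $0\le G_W\le1$. The bounds therefore also apply, with smaller constant accuracy, to the natural gradient with inputs $\lambda=1$ and $\nabla\mathcal L=1$.

## A Preliminaries

### A.1 Notation

The letter $C$ denotes universal constants that do not depend on $C_1$ or $C_2$. We write $a\lesssim b$ for $a\le\Lambda^Cb$. Since $\Lambda\ge2$, and $p\le d$ in Theorem 2, this absorbs numerical constants and fixed powers of $p,d,L,1/\delta,1/\varepsilon$. We take $C_1$ and $C_2$ sufficiently large.

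The norm $\|\cdot\|_{L^k}$ is taken over the underlying random variables, with $\Xi$ fixed. The standard Gaussian density on $\mathbb R^n$ is $\gamma_n$, and $s_{\min}$ is the smallest singular value. In case (II), $h$ and $J$ denote the perturbed generator and its Jacobian. This Jacobian is still $L$-Lipschitz.

### A.2 Standard Facts

We use the Gaussian Poincaré inequality $\mathrm{Var}\,F(Z)\le\mathbb E|\nabla F(Z)|^2$.

We also use the $C^1$ extension theorem of Whitney (1934). Let $f$ and $v$ be continuous on a compact subset of $\mathbb R^d$, and suppose that uniformly on this set
$$f(x')-f(x)-v(x)\cdot(x'-x)=o(|x'-x|).$$
Then $f$ has an extension in $C_c^1(\mathbb R^d)$ whose gradient equals $v$ on the set.

Let $\mathcal T$ be the closure of $\{\nabla f\circ h:f\in C_c^\infty\}$ in $L^2(\nu)^d$, so that $R$ is the squared distance from $V$ to $\mathcal T$. By cutoff and mollification, $\nabla f\circ h\in\mathcal T$ whenever $f\in C^1$ and both $f(X)$ and $\nabla f(X)$ are square integrable.

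### A.3 Intrinsic Quantities

Fix a unit vector $u$, and view $V=Bu$ as a function of $z$. Define
$$s=s_{\min}(J),\qquad\alpha=J^\top V,\qquad g_0=J^\top J,\qquad g_t=\tilde J^\top\tilde J=g_0+t^2I .$$
For a field $\beta:\mathbb R^p\to\mathbb R^p$, let $\|\beta\|_t^2=\mathbb E[\beta^\top g_t^{-1}\beta]$. Define $\|\beta\|_0$ in the same way when $s>0$ almost everywhere. The *intrinsic residual* is
$$\mathcal I=\inf_{F\in C^1(\mathbb R^p)}\|\alpha-\nabla F\|_t^2 .$$
Both $Jg_t^{-1}J^\top$ and $\tilde Jg_t^{-1}\tilde J^\top$ are contractions. Taking $F=f\circ h$ or $F=f\circ\tilde h$, and using Proposition 1(b) for the lifted model, gives
$$\mathcal I\le R,\qquad\mathcal I\le\tilde R\le\tilde R_\sigma. \tag{5}$$

Let $D(z)$ be the infimum of the length of $h\circ c$ over piecewise $C^1$ curves $c$ joining $z$ to $\{s<r\}$. We set $D=\infty$ if that set is empty. Otherwise
$$|D(z+w)-D(z)|\le\int_0^1|J(z+\tau w)w|\,d\tau .$$
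Hence $D$ is Lipschitz, and
$$\nabla D^\top g_0^{-1}\nabla D\le1\quad\text{almost everywhere on }\{s>0\}. \tag{6}$$

## B Proofs

### B.1 Expression of the Estimator

*Proof of Proposition 1.* (a) Let $P$ be the transition operator of $(Y_k)$ on $L^2(\mathrm{Law}\,Y)$. It is the map $f\mapsto\mathbb E[f(Y)\mid Z]$ followed by its adjoint. Thus $0\preceq P\preceq I$ and
$$\langle f,(I-P)f\rangle=\mathbb E\,\mathrm{Var}(f(Y)\mid Z).$$
Let $m_u(Y)=\mathbb E[B(Z)u\cdot\xi\mid Y]$. Given $Y_0,\dots,Y_k$, the variables $Z_0$ and $Z_{k+1}$ are independent, and follow the posteriors at $Y_0$ and $Y_k$. Therefore
$$u^\top G_{\sigma,T}u'=\sum_{k<T}\langle m_u,P^km_{u'}\rangle .$$
This proves symmetry, positivity and monotonicity. By the spectral theorem,
$$\sum_{k\ge0}\langle m_u,P^km_u\rangle=\sup_f\ 2\langle m_u,f\rangle-\langle f,(I-P)f\rangle .$$
Expanding the conditional variance in (3) shows that the right side is $\mathbb E|V|^2-R_\sigma$.

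(b) By density, it suffices to use bounded $f$ in (3). Then $\bar f(x)=\mathbb Ef(x+\sigma\xi)$ is smooth and bounded, and $\sigma\nabla\bar f(x)=\mathbb E[\xi f(x+\sigma\xi)]$ is bounded. Bessel's inequality for the coordinates of $\xi$ gives, for all $v$ and $x$,
$$\mathrm{Var}\big(v\cdot\xi-f(x+\sigma\xi)\big)\ge|v-\sigma\nabla\bar f(x)|^2. \tag{7}$$
Hence $R_\sigma\ge R$. Conversely, for $f\in C_c^\infty$, insert $f/\sigma$ in (3) and apply the Poincaré inequality in $\xi$. This gives $R_\sigma\le\mathbb E|V-\nabla f(Y)|^2$, so $\limsup_{\sigma\to0}R_\sigma\le R$.

(c) For bounded centered $f$, the Poincaré inequality in $Z$ and (7) with $v=0$ give
$$\langle f,Pf\rangle=\mathrm{Var}\,\bar f(h(Z))\le\frac{L^2}{\sigma^2}\langle f,(I-P)f\rangle .$$
So $P\preceq(1+\sigma^2/L^2)^{-1}I$ on centered functions. Since $m_u$ is centered, the claim follows. ∎

**Lemma 6.** *Suppose $\sup_z\|J(z)\|\lesssim1$. With the parameters of Theorem 2, the output of the algorithm is within total variation distance $\sigma$ of (4) computed from exact lifted chains.*

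*Proof.* The proposal has density proportional to $\exp(-|\tilde J(z)w-\xi|^2/2)$. Multiplying it by $e^{\Phi(w)}$ gives the posterior density of $w$, up to normalization. Taylor's formula gives
$$\big|\sigma^{-1}(\tilde h(z+\sigma w)-Y_k)-(\tilde J(z)w-\xi)\big|\le L\sigma|w|^2/2 .$$
For $|z|,|\xi|\le\varrho$ and $|w|\le2\varrho/t$, it follows that
$$|\Phi(w)|\le r^{-C}(\sigma\varrho^3+\sigma^2\varrho^4)\le1 .$$
An accepted proposal therefore follows the posterior conditioned on $|w|\le2\varrho/t$. Since $|w|\le(|\xi|+|\eta|)/t$, each proposal is accepted with probability at least $e^{-2}/2$.

In an exact chain, each of $Z_k,\xi_k,\xi_k'$ is standard Gaussian. As $\varrho\ge2\sqrt{d+p}$, all these vectors have norm at most $\varrho$, except with probability $3NTe^{-\varrho^2/8}$. On that event every step lies in the allowed ball, because
$$t|Z_{k+1}-Z_k|\le|\tilde h(Z_{k+1})-\tilde h(Z_k)|\le\sigma(|\xi_k|+|\xi_k'|). \tag{8}$$
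On such trajectories, each implemented transition density is at least $1-(1-e^{-2}/2)^{1/\sigma}$ times the exact one. The total variation distance is thus at most
$$3NTe^{-\varrho^2/8}+NT(1-e^{-2}/2)^{1/\sigma}\le\sigma . \qquad∎$$

### B.2 Consistency Results

Call the generator *regular* if it has the following three properties.

- **(R1)** $\sup_z\|J(z)\|\lesssim1$, and $s>0$ almost everywhere.
- **(R2)** $\nu(D<2r)\lesssim r^{9/4}$.
- **(R3)** For every $u$ and every $F\in C_c^\infty(\{s>0\})$, we have $R\le\|\alpha-\nabla F\|_0^2$.

*Proof of Theorem 2.* In case (I), $s\ge\delta>r$, so (R1) holds and $D=\infty$. Property (R3) is Lemma 10.

In case (II), Markov's inequality gives $\|\Xi\|\le\Lambda^2$ except with probability $d^2/\Lambda^4\le\varepsilon/8$. For each fixed $z$, the matrix $J(z)$ has full rank almost surely, so Fubini's theorem completes (R1). Lemma 9, Fubini's theorem and Markov's inequality give (R2) except with probability $\varepsilon/8$. Lemma 10 gives (R3).

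Now fix a regular generator and a unit vector $u$. Apply (R3) and Proposition 8 to the function $F$ of Proposition 7. Together with (5), this shows that both $\sqrt R$ and $\tilde R_\sigma^{1/2}$ lie in the interval
$$\big[\sqrt{\mathcal I},\ \sqrt{\mathcal I}+\Lambda^Cr^{1/24}+r^{-C}\sigma\big].$$
Both residuals are at most $\mathbb E|V|^2\lesssim1$, and the bounds are uniform in $u$. By (1) and (3),
$$\|\tilde G_\sigma-G_W\|\lesssim r^{1/24}.$$
Proposition 1(c) gives $\|\tilde G_\sigma-\tilde G_{\sigma,T}\|\lesssim1/(T\sigma^2)\le\sigma$. For $C_1$ large, these two errors sum to at most $\varepsilon/2$.

For exact chains, (C) and Hölder's inequality give $\mathbb E|\zeta|^2|S|^2\lesssim T^2$. Chebyshev's inequality in the Frobenius norm yields
$$\mathbb P\big(\|\widehat G-\tilde G_{\sigma,T}\|>\varepsilon/2\big)\lesssim T^2/N\lesssim\sigma^2 .$$
Lemma 6 transfers this bound to the implemented chains, and the total failure probability is at most $\varepsilon$. There are at most $NT\lceil1/\sigma\rceil$ proposals, which gives the stated cost. ∎

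*Proof of Corollary 3.* The difference equals $(\widehat G+\lambda I)^{-1}(G_W-\widehat G)\nabla_\lambda^W\mathcal L$, and $\widehat G+\lambda I\succeq\mu I/2$. ∎

**Proposition 7.** *Under (R1) and (R2), there is $F\in C_c^\infty(\{s>0\})$ such that*
$$\|\nabla F\|_\infty+\|\nabla^2F\|_\infty\le r^{-5},\qquad\|\alpha-\nabla F\|_0\le\sqrt{\mathcal I}+\Lambda^Cr^{1/24}.$$

*Proof.* We modify a near-minimizer in three steps. Note that $\|V\|_{L^4}\lesssim1$, and that $\alpha^\top g_t^{-1}\alpha\le\alpha^\top g_0^{-1}\alpha\le|V|^2$ pointwise.

*Truncation.* Choose $F_0$ with $\|\alpha-\nabla F_0\|_t\le\sqrt{\mathcal I}+r$. Since $\|g_t\|\lesssim1$, we have $\mathbb E|\nabla F_0|^2\lesssim1$. After subtracting a constant, the Poincaré inequality gives $\mathbb EF_0^2\lesssim1$.

Let $F_1$ be $F_0$ clipped to $[-r^{-1/12},r^{-1/12}]$. The event $\mathcal A=\{|F_0|\ge r^{-1/12}\}$ has probability $\lesssim r^{1/6}$, and $\nabla F_1=0$ almost everywhere on it. Hence
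$$\|\alpha-\nabla F_1\|_t\le\|\alpha-\nabla F_0\|_t+\|V1_{\mathcal A}\|_{L^2}\le\sqrt{\mathcal I}+\Lambda^Cr^{1/24}.$$

*Removal of the singular region.* Let $\chi=\chi_1\chi_2$, where
$$\chi_1=\min\big(1,(D/r-1)_+\big),\qquad\chi_2=\min\big(1,(2-r|z|)_+\big).$$
Then $\chi$ is supported in $\{s\ge r,\ |z|\le2/r\}$, and $\nu(\chi\ne1)\lesssim r^2$. By (6) and (R2),
$$\|\nabla\chi\|_0\le r^{-1}\nu(D<2r)^{1/2}+\nu(|z|\ge1/r)^{1/2}\lesssim r^{1/8}.$$
Put $F_2=\chi F_1$ and
$$\beta=\alpha-\nabla F_2=\chi(\alpha-\nabla F_1)+(1-\chi)\alpha-F_1\nabla\chi .$$
Since $t=r^2$, we have $g_t\preceq(1+r^2)g_0$ on the support of $\chi$. Therefore
$$\|\beta\|_0\le(1+r)\|\alpha-\nabla F_1\|_t+\|(1-\chi)V\|_{L^2}+r^{-1/12}\|\nabla\chi\|_0\le\sqrt{\mathcal I}+\Lambda^Cr^{1/24}.$$

*Mollification.* Let $\kappa$ be a product of rescaled copies of a fixed smooth one-dimensional probability density, supported in the ball of radius $r^2$. Then $\int\|\nabla^j\kappa\|\lesssim r^{-2j}$ for $j=1,2$. The function $F=F_2*\kappa$ satisfies the derivative bounds. It is supported in
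$$\mathcal U=\{s\ge r/2,\ |z|\le3/r\}.$$
The complement of $\mathcal U$ contributes at most $\|V1_{\mathcal U^c}\|_{L^2}\lesssim r^{1/2}$ to $\|\alpha-\nabla F\|_0$.

On $\mathcal U$, write $\alpha-\nabla F=\beta*\kappa+(\alpha-\alpha*\kappa)$. We have $|\alpha-\alpha*\kappa|\lesssim r^2(1+|z|)$, so the second term contributes $\lesssim r$. For the first, take $z\in\mathcal U$ and $|z'-z|\le r^2$. Then $|J(z')w|\le(1+2Lr)|J(z)w|$ for every $w$. Hence
$$g_0(z)^{-1}\preceq(1+2Lr)^2g_0(z')^{-1}.$$
Also $\gamma_p(z)\le e^{4r}\gamma_p(z')$. Jensen's inequality now gives
$$\|1_{\mathcal U}(\beta*\kappa)\|_0\le(1+2Lr)e^{2r}\|\beta\|_0 .$$
Adding the three contributions proves the claim. ∎

**Proposition 8.** *For the function $F$ of Proposition 7, we have $\tilde R_\sigma^{1/2}\le\|\alpha-\nabla F\|_0+r^{-C}\sigma$.*

*Proof.* Let $\phi=\tilde V-\tilde Jg_t^{-1}(\alpha-\nabla F)$. Then
$$\tilde J^\top\phi=\nabla F,\qquad\|\tilde V-\phi\|_{L^2}=\|\alpha-\nabla F\|_t\le\|\alpha-\nabla F\|_0 .$$
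Since $g_t\succeq r^4I$, our bounds on $J$, $B$ and $F$ imply
$$|\phi(z)|\le r^{-C}(1+|z|),\qquad|\phi(z)-\phi(z')|\le r^{-C}(1+|z|+|z'|)|z-z'| .$$

In the lifted model, let $(Z,\xi)$ and $(Z',\xi')$ be conditionally independent copies given $Y$. Set $U=F(Z)/\sigma+\phi(Z)\cdot\xi$, and define $U'$ likewise. Since $\sigma(\xi-\xi')=\tilde h(Z')-\tilde h(Z)$,
$$U-U'=\frac{F(Z)-F(Z')+\phi(Z)\cdot(\tilde h(Z')-\tilde h(Z))}\sigma+(\phi(Z)-\phi(Z'))\cdot\xi' .$$
The first-order terms in the numerator cancel because $\tilde J^\top\phi=\nabla F$. The numerator is thus at most $r^{-C}(1+|Z|)|Z-Z'|^2$ in absolute value. By (8) and Hölder's inequality, $\|U-U'\|_{L^2}\le r^{-C}\sigma$.

Use $f(Y)=\mathbb E[U\mid Y]$ in (3). Adding a function of $Z$ does not change the conditional variance, so
$$\tilde R_\sigma^{1/2}\le\|\tilde V\cdot\xi+F(Z)/\sigma-f(Y)\|_{L^2}\le\|\tilde V-\phi\|_{L^2}+\|U-f(Y)\|_{L^2}.$$
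The last term equals $\|U-U'\|_{L^2}/\sqrt2$. ∎

### B.3 Auxiliary Results

The next two lemmas are where $d\ge p+2$ is used. In the first, it matters that the exponent $9/4$ exceeds $2$. A covering of latent space would give a constant exponential in $p$, so we reduce to covering a single curve.

**Lemma 9.** *In case (II), for every fixed $z$, we have $\mathbb P_\Xi(D(z)<2r)\lesssim r^{9/4}$.*

*Proof.* The set $\{(z,\Xi):D(z)<2r\}$ is open, hence measurable. Write
$$H(w)=h(z+w)-h(z)=Mw+Q(w).$$
Here $M=J(z)$ has independent Gaussian entries of variance $\delta^2$. The remainder $Q$ is deterministic, with $Q(0)=0$, $\nabla Q(0)=0$ and $L$-Lipschitz derivative.

Suppose $D(z)<2r$. Then some curve starting at $w=0$ has an image of length less than $2r$, and ends at a point where $s(z+w)<r$. In particular $|H|<2r$ along the curve.

Let $s_0=s(z)$, which is almost surely positive. The function $s$ is $L$-Lipschitz. If $s_0>r$, the image length is therefore at least
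$$\int_0^{(s_0-r)/L}(s_0-L\tau)\,d\tau=\frac{s_0^2-r^2}{2L}.$$
In all cases, $s_0^2\le5Lr$.

*Choice of a column.* For an index $i$, let $A$ be $M$ without its $i$-th column $M_i$. Write $M_i=-Ab+e$ with $e\in\mathcal N:=\mathrm{range}(A)^\perp$.

Take a unit vector $\omega$ with $|M\omega|=s_0$, and an index $i$ with $|\omega_i|\ge p^{-1/2}$. Then
$$|A(\omega_{-i}/\omega_i-b)|^2+|e|^2\le ps_0^2 .$$
Since $s_{\min}(A)\ge s_0$, this index satisfies
$$|b|\le2\sqrt p,\qquad|e|\le\sqrt{5pLr}. \tag{9}$$
By a union bound, it suffices to fix $i$ and bound the probability that (9) and $D(z)<2r$ both hold.

Given $(A,b)$, the vector $e$ is Gaussian in $\mathcal N$ with covariance $\delta^2I$, and $\dim\mathcal N=d-p+1\ge3$. For every $v$ determined by $(A,b)$ and every $\eta>0$,
$$\mathbb P(|e-v|\le\eta\mid A,b)\le(\eta/\delta)^3. \tag{10}$$

Put $a=\min(1,s_{\min}(A))$, with $a=1$ if $p=1$. If $a\le\eta<1$, some column of $A$ is within $\sqrt p\,\eta$ of the span of the other $p-2$ columns. That span has codimension at least four. Hence
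$$\mathbb P(a\le\eta)\lesssim\eta^4,\qquad\mathbb Ea^{-3}\lesssim1. \tag{11}$$
Let $\ell=r^{1/4}$ and $L_1=9pL$. By (10) and (11), the probability that (9) holds and $a\le10L_1\ell$ is $\lesssim\ell^4r^{3/2}=r^{5/2}$. From now on, fix $(A,b)$ with $a>10L_1\ell$ and $|b|\le2\sqrt p$.

*Reduction to a curve.* Use coordinates $(x,y)\in\mathbb R^{p-1}\times\mathbb R$ defined by $w_{-i}=x+yb$ and $w_i=y$. This linear map has norm at most $3\sqrt p$. Split the output along $\mathrm{range}(A)\oplus\mathcal N$:
$$H_1=Ax+Q_1(x,y),\qquad H_2=ye+Q_2(x,y).$$
The functions $Q_1,Q_2$ do not depend on $e$. In these coordinates $\nabla Q$ is $L_1$-Lipschitz, so $\|\nabla Q\|\le a/5$ on the cylinder $\{|x|\le\ell,\ |y|\le\ell\}$.

For $|y|\le\ell$, the map $x\mapsto-A^{-1}Q_1(x,y)$ is a $1/5$-contraction of the ball $\{|x|\le\ell\}$ into itself. Its fixed point $x(y)$ does not depend on $e$, has norm at most $2\ell/5$, and is $1/4$-Lipschitz in $y$.

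In the cylinder, $|H_1(x,y)|\ge\frac45a|x-x(y)|$. Every point of the cylinder with $|H|<2r$ therefore satisfies
$$|x-x(y)|\le3r/a\le3\ell/10. \tag{12}$$
So our curve cannot leave the cylinder through $\{|x|=\ell\}$. Two cases remain.

*The curve reaches $y=\pm\ell$.* At the first such point, (12) gives $|H_2(x(y),y)|\le3r$. Thus $e$ is within $3r/\ell$ of one of the two points $-Q_2(x(y),y)/y$, $y=\pm\ell$. By (10), this has conditional probability $\lesssim(r/\ell)^3=r^{9/4}$.

*The curve ends in the cylinder.* At its endpoint, $s_{\min}(\nabla H)\le3\sqrt p\,r$. Take an $r$-net $(y_j)$ of $[-\ell,\ell]$ with at most $3\ell/r$ points. By (12) and the Lipschitz bounds, for some $j$ we have $s_{\min}(\nabla H)\lesssim r/a$ at $(x(y_j),y_j)$.

At that point, let $A'=A+\partial_xQ_1$ and $v_j=\partial_xQ_2\,A'^{-1}\partial_yQ_1-\partial_yQ_2$. Then
$$\nabla H=\begin{pmatrix}I&0\\ \partial_xQ_2\,A'^{-1}&I\end{pmatrix}\begin{pmatrix}A'&0\\0&e-v_j\end{pmatrix}\begin{pmatrix}I&A'^{-1}\partial_yQ_1\\0&1\end{pmatrix}.$$
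Here $s_{\min}(A')\ge4a/5$, and both off-diagonal blocks have norm at most $1/4$. Therefore
$$\min(a,|e-v_j|)\lesssim r/a .$$
Since $a^2>\sqrt r$ and $C_1$ is large, this forces $|e-v_j|\lesssim r/a$.

The points $v_j$ are determined by $(A,b)$. By (10), this case has conditional probability $\lesssim(\ell/r)(r/a)^3=r^{9/4}a^{-3}$. Averaging with (11) completes the proof. ∎

**Lemma 10.** *Property (R3) holds in case (I). In case (II) it holds almost surely on the event $\{\|\Xi\|\le\Lambda^2\}$.*

*Proof.* Constants in this proof may depend on all parameters.

*Separation of a sheet.* Let $K\subset\mathbb R^p$ be a closed ball with rational center and radius, and let $K'$ be its concentric double. Define
$$\Delta(z)=\mathrm{dist}(h(z),h(K)),\qquad m_i=4^i\,\nu\{z\notin K':\Delta(z)\le2^{-i}\}.$$
We claim that, along $j=2,4,8,\dots$,
$$j^{-2}\sum_{i=j+1}^{2j}m_i\to0. \tag{13}$$
In case (I), $\Delta$ is bounded below by a positive constant off $K'$, so $m_i=0$ for large $i$.

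In case (II), fix $z\notin K'$ and $\eta\le1$. Take an $\eta$-net of $K$ with $O(\eta^{-p})$ points. If $\|\Xi\|\le\Lambda^2$ and $\Delta(z)\le\eta$, then $|h(z)-h(z')|=O(\eta)$ for some net point $z'$. The vector $h(z)-h(z')$ is Gaussian with covariance $\delta^2|z-z'|^2I_d$, and $|z-z'|$ is at least the radius of $K$. The probability is therefore $O(\eta^{d-p})=O(\eta^2)$, uniformly in $z$.

It follows that $\mathbb E[m_i1_{\{\|\Xi\|\le\Lambda^2\}}]$ is bounded in $i$. On this event, the expression in (13) has expectation $O(1/j)$, which is summable over powers of two. Hence (13) holds almost surely, for all the countably many $K$ at once.

Choose smooth functions $\psi_i:\mathbb R^d\to[0,1]$ with $|\nabla\psi_i|\le2^{i+2}$, equal to $1$ within distance $2^{-i-1}$ of $h(K)$, and equal to $0$ at distance $2^{-i}$ or more. Set $\vartheta_j=j^{-1}\sum_{i=j+1}^{2j}\psi_i$. At each point, at most one $\nabla\psi_i$ is nonzero. Thus (13) gives
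$$\mathbb E\big[(\vartheta_j^2+|\nabla\vartheta_j|^2)(X)\,1_{\{Z\notin K'\}}\big]\to0. \tag{14}$$

*Extension of potentials.* Let $F\in C_c^1(\{s>0\})$. Let $\phi$ be a continuous $\mathbb R^d$-valued field, compactly supported in $\{s>0\}$, with $J^\top\phi=\nabla F$. We show that $\phi\in\mathcal T$.

A finite smooth partition of unity $(\eta_k)$ decomposes $(F,\phi)$ into pairs of the same kind, namely
$$\big(\eta_kF,\ \eta_k\phi+FJg_0^{-1}\nabla\eta_k\big).$$
We may therefore assume that both are supported in a rational ball $K$ with center $z_0$ and radius at most $s(z_0)/(4L)$. On $K'$ the map $h$ is bi-Lipschitz, and uniformly
$$F(z')-F(z)-\phi(z)\cdot(h(z')-h(z))=o(|z'-z|).$$
Whitney's theorem gives $f\in C_c^1(\mathbb R^d)$ with $f\circ h=F$ and $\nabla f\circ h=\phi$ on $K'$.

On $K$, the field $\nabla(\vartheta_jf)\circ h$ equals $\phi$, because $\vartheta_j=1$ near $h(K)$. On $K'\setminus K$ both fields vanish. Off $K'$, the first field tends to zero in $L^2(\nu)$ by (14), and $\phi=0$. Hence $\phi\in\mathcal T$.

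*Conclusion.* For $F$ as in (R3), the preceding step gives $Jg_0^{-1}\nabla F\in\mathcal T$. The field $V^\perp=V-Jg_0^{-1}\alpha$ satisfies $J^\top V^\perp=0$. Multiply it by compactly supported continuous cutoffs increasing to $1$ on $\{s>0\}$, and apply the preceding step with zero potential. Since $s>0$ almost everywhere, this gives $V^\perp\in\mathcal T$. Therefore
$$R\le\|V-V^\perp-Jg_0^{-1}\nabla F\|_{L^2}^2=\|\alpha-\nabla F\|_0^2 . \qquad∎$$

### B.4 Proofs of the Lower Bounds

Both constructions hide information in the orthants of $\mathbb R^n$. Let $c_0=10^{-6}$ and $\eta=c_0/n$. Let $\psi:\mathbb R\to[0,1]$ be a rescaling of a fixed smooth even function, equal to $0$ on $[-\eta/2,\eta/2]$ and to $1$ outside $(-\eta,\eta)$. Put $\Psi(w)=\prod_{i=1}^n\psi(w_i)$.

For standard Gaussian $w$, the event $\mathcal O=\{\min_i|w_i|\ge\eta\}$ has probability at least $1-c_0$. For any function $v$ on $\{\pm1\}^n$, the function $\Psi(w)v(\mathrm{sign}\,w)$ is smooth. Its first two derivatives are bounded by a polynomial in $n$ times $\max|v|$.

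*Proof of Theorem 4.* Let $n=d-2$. Write $z=(z_0,w,w')\in\mathbb R\times\mathbb R^n\times\mathbb R^{p-n-1}$ and $x=\mathrm{sign}\,w$. Let $M=4d/c_0$. For a map $\Pi:\{\pm1\}^n\to\{\pm1\}^n$, define
$$h_\theta(z)=\Big(z_0+\theta x_1\Psi(w),\ \ x_1\Psi(w)\cos z_0,\ \ \big(\psi(w_i)|w_i|\big)_{i\le n}+M\Psi(w)\Pi(x)\Big).$$
We work at $\theta=0$, where $V=x_1\Psi(w)e_1$. Assumptions (B) and (C) hold with $L\le d^C$, and $\mathbb E|V|^2$ does not depend on $\Pi$.

Draw $\Pi$ in one of two ways, each with probability $1/2$.

- *Separated:* $\Pi$ is a uniformly random permutation.
- *Paired:* choose a uniform perfect matching between $\{x_1=1\}$ and $\{x_1=-1\}$. Give the pairs distinct uniformly random values, with both members of a pair sharing the same value.

We show that $R$ differs in the two cases, for $X=h(Z)+\Xi Z$.

*Separated case.* Choose a smooth $\kappa$ with values in $[0,1]$ and $|\kappa'|\le4$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Use the test function
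$$f(y)=y_1\sum_xx_1\,\kappa\big(|y_{3:d}-M\Pi(x)|/M\big).$$
The centers $M\Pi(x)$ are at least $2M$ apart, so $|\nabla f|\le1+4|y_1|/M$. On $\mathcal O\cap\{|w|+|\Xi Z|<M/2\}$ we have $\nabla f(X)=V$. By Markov's inequality, the complement of this event has probability at most $2c_0$. Since $\mathbb EX_1^2\le4$,
$$R\le16c_0+128/M^2\le17c_0 .$$

*Paired case.* Conditioning on $w'$ only translates $X$. It therefore suffices to prove a lower bound, uniform in $f$, when $w'=0$. Let
$$\mathcal Y=\{y\in\mathbb R^n:\min_iy_i\ge2\eta,\ |y|\le2\sqrt n\}.$$
Then $2^n\int_{\mathcal Y}\gamma_n\ge1-2c_0-1/4\ge1/2$.

For $x\in\{\pm1\}^n$, $y\in\mathcal Y$ and $|\tau|\le3$, let $w_x(\tau,y)$ solve the linear equation
$$\mathrm{diag}(x)\,w+\big(\Xi(\tau,w,0)\big)_{3:d}=y .$$
When $\|\Xi\|\le d^{-C}$ with $C$ large, $w_x$ is within $O(\sqrt d\,\|\Xi\|)$ of $\mathrm{diag}(x)y$. Consequently $w_x$ belongs to $\mathcal O$, has sign $x$, and satisfies
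$$|\det\partial_yw_x|\ge\tfrac12,\qquad\gamma_n(w_x)\ge\tfrac12\gamma_n(y). \tag{15}$$

Consider the image of $\tau\mapsto(\tau,w_x(\tau,y),0)$ under the perturbed generator. Its last $n$ coordinates are constant and equal to $M\Pi(x)+y$. Its first two coordinates are within $1/10$, in the $C^1$ norm, of $(\tau,x_1\cos\tau)$.

For a matched pair, the two image curves thus lie in the same plane. Both are graphs over the first coordinate. The curve with $x_1=1$ is above the other at abscissas $\pm1$, and below it at abscissas $\pm2$. They therefore meet at two points whose abscissas differ by at least $2$.

Integrate $V-\nabla f$ along each curve between these two points, and subtract. The gradient terms cancel. Since $V=e_1$ on one curve and $V=-e_1$ on the other, the difference is at least $4$. Both curves have speed at most $2$, so the Cauchy–Schwarz inequality gives
$$\sum_{\text{both curves}}\int_{-3}^3|V-\nabla f|^2\,d\tau\ge\tfrac13 .$$
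Integrate over $y\in\mathcal Y$ using (15), and sum over the $2^{n-1}$ pairs. The latent regions involved lie in distinct orthants. We obtain
$$R\ge2^{n-1}\cdot\frac13\cdot\frac{\gamma_1(3)}4\int_{\mathcal Y}\gamma_n\ge\frac{\gamma_1(3)}{48}>90c_0 .$$
By (1), an estimate of $G_W$ within $10^{-5}=10c_0$ identifies which case occurred.

*Counting queries.* Each query can be answered from a single value of $\Pi$, so the birthday argument applies. Fix the random seed of the algorithm, and suppose that it reads $k$ distinct entries of $\Pi$. In the separated case, every sequence of $k$ distinct answers has probability $\prod_{j<k}(2^n-j)^{-1}$.

Such a sequence determines which entries were read. In the paired case, its probability is the same number multiplied by the probability that no two of these entries are matched. That factor is at least $1-(k^2/4)2^{-(n-1)}$.

The two laws of the answers are therefore within $k^2/2^{n+1}\le1/8$ in total variation. The probability of identifying the case is at most $9/16$. ∎

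*Proof of Proposition 5.* Let $n=p-2$ and $z=(z_1,z_2,w)$. Take independent uniform signs $\epsilon(x)$, $x\in\{\pm1\}^n$, and a uniform index $j\in\{1,2\}$. With $M=p^C$, consider at $\theta=0$ the generator
$$h_\theta(z)=(z_1,z_2,Mw,0)+\theta V(z),\qquad V(z)=\epsilon(\mathrm{sign}\,w)\,\Psi(w)\,\psi(z_1)\psi(z_2)\,\mathrm{sign}(z_j)\,e_1 .$$
The required assumptions hold, and $\mathbb E|V|^2$ does not depend on $j$ or on the signs.

If $j=1$, use the function $f$ of the first $p$ output coordinates defined by
$$f(h(z))=\epsilon(\mathrm{sign}\,w)\,\Psi(w)\int_0^{z_1}\mathrm{sign}(\tau)\psi(\tau)\,d\tau .$$
It gives $R\le c_0+\|\nabla\Psi\|_\infty^2/M^2\le2c_0$.

If $j=2$, let $W=\epsilon(\mathrm{sign}\,w)(z_2e_1-z_1e_2)$. Rotation invariance of $(z_1,z_2)$ shows that $W$ is orthogonal to $\mathcal T$. Moreover,
$$\mathbb E|W|^2=2,\qquad\mathbb E[V\cdot W]\ge\sqrt{2/\pi}-\sqrt{3c_0}\ge3/4 .$$
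Hence $R\ge9/32$. An estimate of $G_W$ within $1/10$ therefore identifies $j$.

Given $k\le2^{p/2}/4$ samples, their vectors $\mathrm{sign}\,w$ are distinct except with probability $k^2/2^{n+1}\le1/8$. Near each sample, $V$ is a known function times one sign. When the orthants are distinct, these signs are independent and uniform for both values of $j$, so the observations have the same law. The probability of identifying $j$ is at most $9/16$. ∎
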